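# THE NUMBER OF GRADIENT DIGITS NEEDED IN STRONGLY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The minimizer of a strongly convex function of $n$ variables, with a bounded and Lipschitz continuous Hessian, is to be found to $N$ binary digits. The method chooses the absolute precision of each gradient evaluation and pays only for the digits requested. For fixed $n$ and $N\to\infty$, the least cost is shown to equal that of $2\log_2 n+O(1)$ evaluations of full precision. If the precision is never lowered, it equals that of $2\sqrt n+O(1)$ such evaluations. The lower bounds also hold for randomized methods. A modification of the Danilin-Pshenichnyi method attains the first bound. The same method is asymptotically optimal within a factor 3 whenever $b$ digits cost $b^\alpha$, $\alpha>0$.*

*Mathematics Subject Classification*: 90C30, 65K05, 65Y20

## 1. Introduction

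We consider the problem

$$\min\{\varphi(x)\mid x\in R^n\},\tag{1}$$

where $\varphi$ belongs to the class $\Phi$ of twice continuously differentiable functions whose Hessian $H$ and minimizer $x^*$ satisfy

$$mI\preceq H(x)\preceq MI,\qquad \|H(x)-H(y)\|\le L\|x-y\|,\qquad \|x^*\|\le\rho .\tag{2}$$

The constants $0<m<M$ and $L,\rho>0$ are given.

The method of Danilin and Pshenichnyi [9], and its modification by Đuranović-Miličić [5], use gradients alone to obtain superlinear convergence. Such convergence matters when many digits of $x^*$ are wanted. But then the price of a gradient depends on its precision, and the number of iterations no longer measures the work.

Our purpose is to find how much precision problem (1) requires. Let $n$ be fixed and let $N\to\infty$ digits of $x^*$ be wanted. We prove the following.

1. In any method that makes polynomially many evaluations in $N$, the $k$-th most precise evaluation, $k\le n$, needs $(2/(k+1)-o(1))N$ digits in the worst case. There is a corresponding bound for $k>n$. One method meets all these bounds at once, up to a factor 3 in the index $k$.
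2. The least total number of digits is $(2\log_2 n+O(1))N$.
3. If the precision may only increase, the least total is $(2\sqrt n+O(1))N$.

For comparison, the finite-difference Newton method with doubling precision uses about $2(n+1)N$ digits. Throughout, errors are absolute and arithmetic outside the evaluations is not charged.

## 2. Preliminaries

In [5] and [9] the Hessian is replaced by a matrix $A$ determined from $n$ equations

$$Ar_i=e_i,\qquad e_i=\nabla\varphi(x_i+r_i)-\nabla\varphi(x_i).\tag{3}$$

In contrast to the usual quasi-Newton methods, the vectors $r_i$ are not tied to the steps. We exploit this freedom: when $r_i$ is much longer than the step, few digits of the gradient suffice to compute $e_i$.

Variable precision was analysed for one equation by Brent [2], whose measure of cost we adopt. When cost is proportional to precision, he obtained the constant 4 for the finite-difference Newton method and 3 for the secant method. Gratton and Toint [6] study variable precision in trust-region methods.

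The recursion in Section 3 adapts Kiełbasiński's binary cascade refinement for linear systems [7]. Jacobians of high precision are also avoided in relaxed $p$-adic lifting for polynomial systems [1]. Reusing one matrix for several steps, as in Proposition 1, is Shamanskii's idea [10]. Lower bounds based on perturbations that earlier evaluations cannot detect are classical (see [3] and [8]). To our knowledge, the dependence of the optimal cost on $n$ given in Theorem 3 is new.

We now fix the model. An *evaluation with $b$ digits* at $x$, where $b\ge1$ is an integer, returns a vector within Euclidean distance $2^{-b}$ of $(\varphi(x),\nabla\varphi(x))$. Every such answer is *admissible*. A *method* knows $N$, $n$ and the constants in (2). It chooses points and numbers of digits by measurable rules, adaptively and possibly at random. It *succeeds* if its output is within $2^{-N}$ of $x^*$.

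We write $b_{(1)}\ge b_{(2)}\ge\cdots$ for the numbers of digits used in a run, arranged in nonincreasing order and continued by zeros.

For $\alpha>0$, let $C_n(\alpha)$ be the infimum of the numbers $C$ with the following property. For every sufficiently large $N$ there is a method that always satisfies $\sum_k b_{(k)}^\alpha\le CN^\alpha$, and that succeeds with probability at least $1/2$ for every $\varphi\in\Phi$ and every admissible way of answering. Define $C_n^\uparrow(\alpha)$ in the same way for methods whose precision is nondecreasing in time.

Our results involve the decreasing sequence

$$\pi_{qn+i}=\frac{2}{(n+1)^q(i+1)},\qquad q\ge0,\quad 1\le i\le n.\tag{4}$$

From here on, the constants $c,c_0,c_1,\dots$ and those implied by $O(\cdot)$ depend only on $n,m,M,L,\rho$, unless stated otherwise. The value of $c$ may change between occurrences. We put $H_*=H(x^*)$ and $t_+=\max\{t,0\}$.

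Two lemmas will be used.

**Lemma 1.** *Let $\varphi\in\Phi$, $\|x-x^*\|\le c\varepsilon$ and $\|r\|\le\varepsilon$. Let $g$ and $g'$ approximate $\nabla\varphi(x)$ and $\nabla\varphi(x+r)$ with errors at most $\varepsilon^2$. Then*

$$g=H_*(x-x^*)+O(\varepsilon^2),\qquad g'-g=H_*r+O(\varepsilon^2).$$

PROOF. By (2), $H=H_*+O(\varepsilon)$ on the segments $[x^*,x]$ and $[x,x+r]$. Integrate along them. ∎

The second lemma is a form of the entropy bound for binary trees; compare the splitting problem of de Bruijn and Erdős [4].

**Lemma 2.** *Divide $(0,N]$ into intervals by the points $N2^{-\nu}$, $\nu\ge1$. Insert further points one at a time, splitting intervals of lengths $g_1,\dots,g_d$, where $g_l=0$ if the $l$-th point splits nothing. If at the end no interval is longer than $\gamma>0$, then*

$$\sum_{l=1}^d(g_l-\gamma)_+\ge N\log_2(N/\gamma)-3N.$$

PROOF. Put $\Psi(g)=0$ for $g\le\gamma$, and $\Psi(g)=g\log_2(g/\gamma)-g+\gamma$ for $g\ge\gamma$. This function is convex. Hence splitting an interval of length $g$ lowers the sum of $\Psi$ over all intervals by at most $\Psi(g)-2\Psi(g/2)$.

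This quantity is $0$ for $g\le\gamma$ and $g-\gamma$ for $g\ge2\gamma$. For $\gamma\le g\le2\gamma$ it equals $\Psi(g)$, which is at most $g-\gamma$ by convexity, since $\Psi(2\gamma)=\gamma$. So the decrease is always at most $(g-\gamma)_+$.

The final sum is zero. Since $\Psi(g)\ge g\log_2(g/\gamma)-g$ for all $g>0$, the initial sum is at least

$$\sum_{\nu\ge1}N2^{-\nu}\big(\log_2(N/\gamma)-\nu-1\big)=N\log_2(N/\gamma)-3N.\qquad ∎$$

## 3. The modification of the Danilin-Pshenichnyi method

Put $K=\lceil\log_2(n+1)\rceil$, so that $n+1\le2^K\le2n$. The method consists of stages. A stage receives a small number $\varepsilon$ and a point $x_0$ with $\|x_0-x^*\|\le\varepsilon$. With $\varepsilon_l=\varepsilon^{2^l}$, it proceeds as follows.

*Step 1.* Let $r_i$ be $\varepsilon$ times the $i$-th coordinate vector. Evaluate the gradient at $x_0$ and at $x_0+r_i$, $i=1,\dots,n$, with errors at most $\varepsilon^2$. Call the first answer $g_0$, and subtract it from the others to obtain $e_1,\dots,e_n$. Define $A$ by $Ar_i=e_i$. Put $k=0$.

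*Step 2.* Compute $p_k=D_k(g_k)$. Here $D_0(v)=A^{-1}v$, and for $1\le l\le k$ the vector $D_l(v)$ is computed recursively:

- (a) Compute $p=D_{l-1}(v)$ and put $r=\varepsilon_l\,p/\|p\|$. If $p=0$, take any $r$ of length $\varepsilon_l$.
- (b) Evaluate the gradient at $x_k+r$ with error at most $\varepsilon_l^2$, and subtract $g_k$ to obtain $e$.
- (c) Put $v'=v-\|p\|\,e/\varepsilon_l$ and $D_l(v)=p+D_{l-1}(v')$.

*Step 3.* Put $x_{k+1}=x_k-p_k$ and increase $k$ by one. If $k=K$, return $x_K$. Otherwise evaluate the gradient $g_k$ at $x_k$ with error at most $\varepsilon_k^2$, and go to Step 2.

The precision thus rises and falls many times within a stage.

**Theorem 1.** *The stages can be joined into a deterministic method that succeeds for every $\varphi\in\Phi$ and all admissible answers. For $N\ge2$ it makes $O(\log N)$ evaluations, and*

$$b_{(3k-2)}\le\pi_kN+c\qquad\text{for all }k\ge1,\tag{5}$$

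$$\sum_k b_{(k)}\le(2\log_2n+4)N+O(\log N).\tag{6}$$

PROOF. We first show by induction on $k\le K$ that, for small $\varepsilon$,

$$\|x_k-x^*\|=O(\varepsilon_k).\tag{7}$$

Assume (7) for some $k<K$. We claim that

$$\|v-H_*D_l(v)\|=O(\varepsilon_l)\|v\|,\qquad 0\le l\le k.\tag{8}$$

By Lemma 1, $A=H_*+O(\varepsilon)$. So $A$ is invertible and (8) holds for $l=0$. Suppose (8) holds for $l-1$. Then $\|p\|=O(\|v\|)$. Since $\varepsilon_k\le\varepsilon_l$, Lemma 1 gives $e=H_*r+O(\varepsilon_l^2)$. Therefore

$$\|v-H_*p-v'\|=O(\varepsilon_l)\|v\|,\qquad \|v'\|=O(\varepsilon_{l-1})\|v\|.$$

Now (8) follows from $\varepsilon_{l-1}^2=\varepsilon_l$ and the identity

$$v-H_*D_l(v)=(v-H_*p-v')+(v'-H_*D_{l-1}(v')).$$

By Lemma 1 and (8), $H_*(x_{k+1}-x^*)=g_k-H_*p_k+O(\varepsilon_k^2)=O(\varepsilon_k^2)$. This proves (7).

The depth of both inductions depends only on $n$. Hence there is $c_0>0$ such that a stage with $\varepsilon\le2^{-c_0}$ returns a point with error at most $2^{c_0}\varepsilon^{2^K}$.

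To join the stages, put $N_q=2^{-Kq}N$ and let $Q$ be the least integer with $N_Q\le1$. A gradient step $x'=x-g/M$, with $g$ evaluated to $b$ digits, satisfies

$$\|x'-x^*\|\le(1-m/M)\|x-x^*\|+2^{-b}/M.$$

Starting from $0$, we therefore reach the error $2^{-N_Q-c_0}$ after $O(1)$ evaluations with $O(1)$ digits. Then, for $q=Q-1,\dots,0$, we perform stage $q$ with $\varepsilon=2^{-N_{q+1}-c_0}$. Since $2^K\ge2$, its output has error at most $2^{-N_q-c_0}$. So the method succeeds.

It remains to count digits. For $1\le l<K$, the number of evaluations with error $\varepsilon_l^2$ in one stage is

$$1+\sum_{k=l}^{K-1}2^{k-l}=2^{K-l}.$$

For $l=0$ it is $n+1\le2^K$. A stage thus makes $2^K+n-1<3n$ evaluations. For each $\nu=0,\dots,K-1$, stage $q$ makes at most $2^{\nu+1}$ evaluations with $2^{-\nu}N_q+O(1)$ digits, and it makes no others. We call $2^{-\nu}N_q$ their nominal precision.

The nominal precisions of all stages add up to at most

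$$\frac{2KN}{1-2^{-K}}\le(2K+2)N\le(2\log_2n+4)N,$$

which gives (6).

Finally let $k=qn+i$, $1\le i\le n$, so that $\pi_kN\ge2N_q/(i+1)$. We count the nominal precisions greater than $\pi_kN$. The stages with index less than $q$ contribute at most $3nq$. In stage $q$ we must have $2^{\nu+1}\le i$, which leaves at most $2i-2$ evaluations. The stages with greater index contribute nothing, because $N_{q+1}\le N_q/(n+1)$. The total is at most $3(k-1)$, and (5) follows. ∎

For comparison we record what can be done without lowering the precision.

**Proposition 1.** *For every integer $J\ge2$ and every $\alpha>0$,*

$$C_n^\uparrow(\alpha)\le\frac{2^\alpha n+\sum_{j=2}^Jj^\alpha}{J^\alpha-1}.\tag{9}$$

PROOF. Here the constants may also depend on $J$. Let a stage consist of Step 1 followed by

$$x_{k+1}=x_k-A^{-1}g_k,\qquad k=0,\dots,J-2,$$

where $g_k$ has error at most $\varepsilon^{k+2}$. Since $A=H_*+O(\varepsilon)$, induction gives $\|x_k-x^*\|=O(\varepsilon^{k+1})$. The output has error $O(\varepsilon^J)$.

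Join the stages as above, with $N_q=J^{-q}N$. Stage $q$ can use $\lceil jN_{q+1}\rceil+c$ digits, $n+1$ times for $j=2$ and once for each $j=3,\dots,J$. We take the same large integer $c$ throughout, and use $c$ digits in the initial gradient steps. Then the precision is nondecreasing, and summation over $q$ gives (9). ∎

## 4. Lower bounds for arbitrary methods

Fix integers $T\ge N\ge2$. We construct one random problem that is difficult for every method making at most $T$ evaluations.

Let $\mu=(m+M)/2$. Let $\chi$ be a $C^\infty$ function equal to $1$ on $[-1,2]^n$ and to $0$ outside $[-2,3]^n$. A *cell of level $s$* is a set $2^{-s}(z+[0,1)^n)$ with $z\in Z^n$.

To every cell of level $s\in\{1,\dots,N\}$ that meets the ball $\|x\|\le\rho$ we assign a polynomial $P_{s,z}$ of degree at most two. All coefficients are independent and uniform on $[-1,1]$, and $\omega$ denotes the vector of these coefficients. Put

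$$\varphi_\omega(x)=\frac\mu2\|x\|^2+\frac\kappa N\sum_{s,z}2^{-3s}(\chi P_{s,z})(2^sx-z).\tag{10}$$

At any point at most $6^n$ terms of each level are present. So level $s$ contributes at most $c\kappa2^{(\nu-3)s}/N$ to the derivatives of order $\nu\le3$. We can therefore fix $\kappa>0$, independently of $N$, so that for every $\omega$:

- $\varphi_\omega\in\Phi$ and $\|H(x)-\mu I\|\le\mu/4$ for all $x$;
- deleting all terms of level $s$ moves the minimizer by less than $2^{-s}$.

An evaluation with $b$ digits is answered by random rounding. Put $\Delta=2^{-b}/\sqrt{n+1}$. Each component $y$ of $(\varphi_\omega(x),\nabla\varphi_\omega(x))$ is replaced by $\Delta\lfloor y/\Delta+\xi\rfloor$, where $\xi$ is uniform on $[0,1)$ and is drawn independently for each component of each evaluation. These answers are admissible.

For an integer $b\ge0$, let $w_1,\dots,w_d$ be the points at which more than $b$ digits are requested, in the order of their use. Let $\beta_1,\dots,\beta_d$ be the corresponding numbers of digits, and let $w_{d+1}$ be the output. For $p\le j$ let $V_{p,j}$ be the affine hull of $w_p,\dots,w_j$, and put

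$$a_{p,j}=\min\big\{N,\ \big(-\log_2\operatorname{dist}(x^*,V_{p,j})\big)_+\big\}.$$

We also put $V_{p,p-1}=\emptyset$ and $a_{p,p-1}=0$; the distance to the empty set is infinite.

The next lemma limits the progress obtainable from one evaluation of arbitrary precision followed by evaluations with at most $B$ digits.

**Lemma 3.** *There is a constant $c$ such that, with $\lambda=7\log_2T+c$, every method making at most $T$ evaluations has the following property with probability at least $1-1/T$. For every $b$, all indices $1\le p\le i+1\le j\le\min\{d+1,p+n-1\}$, and every real number*

$$B\ge\max\{b,\ \beta_{i+1},\dots,\beta_{j-1},\ 2a_{1,1},\dots,2a_{p-1,p-1}\},$$

*we have*

$$a_{p,j}\le\max\{a_{p,i},B/2\}+B/2+\lambda.\tag{11}$$

PROOF. We use two small parameters $\eta$ and $\theta$, to be fixed below.

*Good runs.* Call a run *good* if both of the following hold:

- every number $y/\Delta+\xi$ occurring in it is at distance more than $\eta$ from the integers;
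- for each $s$, the polynomial of the level $s$ cell containing $x^*$ has all coefficients in $[-1+\eta,1-\eta]$.

The first condition fails with probability at most $2(n+1)T\eta$. For the second, fix the coefficients of all levels other than $s$. By the choice of $\kappa$, the point $x^*$ then lies in one of $3^n$ fixed cells of level $s$. So the condition fails at level $s$ with probability $O(\eta)$. Taking $\eta=c_1T^{-2}$ with $c_1$ small, a run is good with probability at least $1-1/(2T)$.

*Tests.* A *test* is a tuple of integers $(s,b,p,i,j)$ with

$$1\le s\le N,\qquad 0\le b\le2s,\qquad 1\le p\le i+1\le j\le\min\{T+1,p+n-1\}.$$

There are $O(T^3)$ tests. For a given test put

$$\sigma=2^{-s},\qquad \delta=\min\{\sigma,\operatorname{dist}(x^*,V_{p,i})\}.$$

The test *applies* to a run if $j\le d+1$, if $\beta_l\le2s$ for $i<l<j$, and if $\|w_l-x^*\|>3\sqrt n\,\sigma$ for $l<p$. The run *violates* the test if the test applies and

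$$\operatorname{dist}(x^*,V_{p,j})<\theta\sigma\delta.\tag{12}$$

We shall prove that, for a fixed test,

$$\Pr\{\text{the run is good and violates the test}\}=O(\theta N/\eta).\tag{13}$$

Fix all the numbers $\xi$ and the random choices of the method, so that only $\omega$ is random. Let $\tau$ be the list of answers received before $w_j$ is chosen. It determines $w_1,\dots,w_j$. There are countably many such lists. The sets $E_\tau$ of those $\omega$ that produce them are pairwise disjoint.

Fix $\tau$, and fix the cell $\sigma(z+[0,1)^n)$ that is to contain $x^*$. Put

$$U=\sigma(z+[-2,3]^n),\qquad \tilde\chi(x)=\chi(x/\sigma-z).$$

Since $\dim V_{p,j}\le n-1$, we can choose a unit vector $u$ normal to $V_{p,j}$.

*A perturbation.* If $V_{p,i}$ does not meet $U$, put

$$h(x)=\sigma^2\tilde\chi(x)\langle u,x-\sigma z\rangle.$$

Otherwise fix $x^\circ\in V_{p,i}\cap U$ and an orthonormal basis $u_1=u,u_2,\dots$ of the normal space of $V_{p,i}$. Let $k$ be the first index for which $v_k=\langle u_k,x^*-x^\circ\rangle$ has the largest modulus, and put

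$$h(x)=\sigma\tilde\chi(x)\langle u,x-x^\circ\rangle\langle u_k,x-x^\circ\rangle.$$

In the first case $\nabla h(x^*)=\sigma^2u$, and we set $k=1$. In the second, $\nabla h(x^*)=\sigma(v_ku+v_1u_k)$ and $|v_k|\ge\operatorname{dist}(x^*,V_{p,i})/\sqrt n$. In both cases

$$|\langle u,\nabla h(x^*)\rangle|\ge\frac{\sigma\delta}{\sqrt n},\qquad \|\nabla h(x^*)\|\le\sqrt2\,|\langle u,\nabla h(x^*)\rangle|.\tag{14}$$

Let $W$ be the set of those $\omega$ whose run is good, violates the test, and has the given $\tau,z,k$. Assume that $W$ is nonempty. The function $h$ is the same for all $\omega\in W$.

We have $h(x)=\sigma^3(\chi P)(x/\sigma-z)$, where $P$ is a polynomial of degree at most two with coefficients $O(1)$. Write $\omega+tP$ for the result of adding $tP$ to $P_{s,z}$. By (10),

$$\varphi_{\omega+tP}=\varphi_\omega+(t\kappa/N)\,h.$$

*The perturbation is not detected.* The function $h$ and its gradient vanish on $V_{p,i}$. They also vanish at $w_1,\dots,w_{p-1}$, which lie outside $U$ because the test applies. Hence they vanish at $w_1,\dots,w_i$. All other evaluations preceding $w_j$ have at most $2s$ digits, while $h$ and $\nabla h$ are $O(2^{-2s})$ everywhere.

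Let $\omega\in W$ and $0\le t\le t_0=c_2\eta$, with $c_2$ small. Since the run is good, the coefficients of $\omega+tP$ remain in $[-1,1]$. For the same reason, induction over the evaluations shows that no answer in $\tau$ changes. Moreover, the minimizer moves by less than $\sigma$. Thus

$$W+tP\subset E_\tau\cap\{x^*\in\sigma(z+[-1,2)^n)\},\qquad 0\le t\le t_0.\tag{15}$$

*The perturbation moves the minimizer.* Suppose that $\omega$ and $\omega'=\omega+tP$, $t>0$, both belong to $W$. Let $x^*,x'$ be their minimizers, and $\delta,\delta'$ their values of $\delta$. Then

$$\bar H(x^*-x')=\nabla\varphi_{\omega'}(x^*)=(t\kappa/N)\nabla h(x^*),$$

where $\bar H$ is the mean Hessian of $\varphi_{\omega'}$ on $[x',x^*]$. We have $\|\mu\bar H^{-1}-I\|\le1/3$ and $1-\sqrt2/3>1/2$. Applying (14), and then exchanging the roles of $\omega$ and $\omega'$, we obtain

$$|\langle u,x^*-x'\rangle|\ge\frac{t\kappa\sigma}{2\sqrt n\,\mu N}\max\{\delta,\delta'\}.$$

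Since $u$ is normal to $V_{p,j}$, (12) shows that the left side is less than $2\theta\sigma\max\{\delta,\delta'\}$. Hence

$$t<t_1=4\sqrt n\,\mu N\theta/\kappa .$$

*Counting.* It follows that the translates $W+\nu t_1P$, $\nu=0,\dots,\lfloor t_0/t_1\rfloor$, are pairwise disjoint. They have equal volumes. So the probability of $W$ is at most $t_1/t_0$ times the probability of the right side of (15).

Now sum over $\tau$, $z$ and $k$. The sets $E_\tau$ are disjoint, each point lies in $3^n$ of the enlarged cells, and $k\le n$. The sum is therefore at most $n3^nt_1/t_0$, which proves (13).

Taking $\theta=c_3T^{-7}$ with $c_3$ small, and summing (13) over the tests, we conclude that with probability at least $1-1/T$ no test is violated.

*Conclusion.* Assume that no test is violated. Fix an integer $c_4$ with $2^{c_4}>3\sqrt n$, and put $\lambda=\log_2(1/\theta)+2c_4+2$. For $B$ as in the statement, let $s=\lceil B/2\rceil+c_4$.

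If $s>N$ or $a_{p,i}=N$, then (11) follows from $a_{p,j}\le N$. Otherwise $a_{l,l}\le B/2<N$ for $l<p$, so that $\|w_l-x^*\|\ge2^{-B/2}>3\sqrt n\,\sigma$. The test $(s,b,p,i,j)$ then applies, and the negation of (12) gives

$$a_{p,j}\le\log_2(1/\theta)+s+\max\{s,a_{p,i}\}.$$

This implies (11). ∎

**Theorem 2.** *Apply any method making at most $T$ evaluations, $T\ge N\ge2$, to the random problem above, and let $\lambda$ be as in Lemma 3. With probability at least $1-1/T$, either the method fails or all of the following hold:*

1. *$b_{(k)}\ge\pi_kN-2\lambda$ for every $k\ge1$;*
2. *$b_{(1)}+\dots+b_{(n)}\ge(2\log_2n-5)N-2n\lambda$;*
3. *if the precision is nondecreasing, then $b_{(k)}\ge N-(k-1)b_{(n)}/2-n\lambda$ for $1\le k\le n$.*

PROOF. Consider a successful run for which the conclusion of Lemma 3 holds. Success means that $a_{p,d+1}=N$ for all $p\le d+1$.

*Assertion 1.* Take $b=b_{(k)}$, so that $d+1\le k$. Divide $w_1,\dots,w_{d+1}$ into consecutive blocks of $n$ points, the last possibly shorter. Put

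$$B_q=\max\{b,2a_{1,1},\dots,2a_{qn,qn}\}.$$

Consider the block beginning at $p=qn+1$. We apply (11) with $B=B_q$ to consecutive indices. It gives $a_{p,p}\le B_q+\lambda$, and each further point raises this bound by at most $B_q/2+\lambda$. So if $w_l$ is the $i$-th point of the block,

$$a_{l,l}\le a_{p,l}\le\frac{i+1}2(B_q+2\lambda)-\lambda.$$

For a complete block this yields $B_{q+1}+2\lambda\le(n+1)(B_q+2\lambda)$. Since $B_0=b$, we obtain

$$N=a_{d+1,d+1}\le\frac{b+2\lambda}{\pi_{d+1}}\le\frac{b+2\lambda}{\pi_k}.$$

*Assertion 2.* From now on take $b=b_{(n)}$, so that $d+1\le n$, and write $a_l=a_{1,l}$. Then

$$0=a_0\le a_1\le\dots\le a_{d+1}=N.$$

Insert $a_1,\dots,a_d$ into the partition of Lemma 2, in the order of nonincreasing $\beta_l$. We claim that if $B\ge b$ and all $a_l$ with $\beta_l>B$ have been inserted, then every interval $(x,y)$ of the partition has length at most $B/2+\lambda$.

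Indeed, $y\le2x$, so the claim is clear when $x\le B/2$. Otherwise let $i$ be the largest index with $a_i\le x$, and $j$ the smallest with $a_j\ge y$. For $i<l<j$ the point $a_l$ lies in $(x,y)$. It has therefore not been inserted, and $\beta_l\le B$. By (11), $y\le a_j\le x+B/2+\lambda$, as claimed.

Thus $a_l$ splits an interval of length at most $\beta_l/2+\lambda$, and the final intervals have length at most $\gamma=b/2+\lambda$. By Lemma 2,

$$\sum_{k=1}^nb_{(k)}=nb+\sum_{l=1}^d(\beta_l-b)\ge2n\gamma-2n\lambda+2N\log_2(N/\gamma)-6N.$$

With $t=n\gamma/N$, the right side equals

$$2N(\log_2n+t-\log_2t-3)-2n\lambda.$$

Since $t-\log_2t\ge1/2$ for all $t>0$, assertion 2 follows.

*Assertion 3.* Put $j=\max\{1,d+2-k\}$. Since the precision is nondecreasing, $\beta_1,\dots,\beta_{j-1}\le b_{(k)}$. Inequality (11) with $i=0$ and $B=b_{(k)}$ gives $a_j\le b_{(k)}+\lambda$. At most $k-1$ further applications, to consecutive indices and with $B=b$, give

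$$N=a_{d+1}\le b_{(k)}+\lambda+(k-1)(b/2+\lambda).\qquad ∎$$

## 5. The optimal cost

We can now combine the upper and lower bounds. Put

$$\Pi_n(\alpha)=\sum_{k\ge1}\pi_k^\alpha=\frac1{1-(n+1)^{-\alpha}}\sum_{i=1}^n\Big(\frac2{i+1}\Big)^\alpha .$$

**Theorem 3.** *For the class (2), every $n\ge1$ and every $\alpha>0$,*

$$2\log_2n-5\le C_n(1)\le2\log_2n+4,\tag{16}$$

$$2\sqrt n-2\le C_n^\uparrow(1)\le2\sqrt n+2,\tag{17}$$

$$\Pi_n(\alpha)\le C_n(\alpha)\le3\,\Pi_n(\alpha).\tag{18}$$

*The upper bounds in (16) and (18) are achieved by the method of Theorem 1, which does not depend on $\alpha$.*

*Up to factors depending only on $\alpha$, the constant $C_n(\alpha)$ is of order $n^{1-\alpha}$ for $\alpha<1$, of order $\log(n+1)$ for $\alpha=1$, and of order $1$ for $\alpha>1$. The constant $C_n^\uparrow(\alpha)$ is of order $n^{1/(1+\alpha)}$ for every $\alpha>0$.*

PROOF. The upper bounds in (16) and (18) follow from (6) and (5), since the method makes $O(\log N)$ evaluations. For $\alpha=1$ the right side of (9) is $2n/(J-1)+(J+2)/2$. The choice $J=1+\lceil2\sqrt n\rceil$ gives the upper bound in (17). For general $\alpha$, the choice $J=1+\lceil n^{1/(1+\alpha)}\rceil$ gives a bound of order $n^{1/(1+\alpha)}$.

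For the lower bounds, consider a method of cost at most $CN^\alpha$. It makes at most $T=\max\{N,\lceil CN^\alpha\rceil\}$ evaluations, so $\lambda=o(N)$. It succeeds on the random problem with probability at least $1/2$. Hence, for large $N$, some run satisfies the assertions of Theorem 2. Letting $N\to\infty$ in assertions 2 and 1 gives the lower bounds in (16) and (18). The stated orders of $C_n(\alpha)$ follow from the formula for $\Pi_n(\alpha)$.

Now let the precision be nondecreasing. Put $N'=N-n\lambda$ and $y=b_{(n)}/N'$. By assertion 3,

$$b_{(k)}/N'\ge\max\{y,\ 1-(k-1)y/2\},\qquad 1\le k\le n.\tag{19}$$

The case $k=n$ shows that $y\ge2/(n+1)$. Consequently

$$\frac1{N'}\sum_{k=1}^nb_{(k)}\ge ny+\sum_{k\ge0}(1-y-ky/2)_+\ge ny+\frac{(1-y)_+^2}{y}.$$

For $y\le1$ the last expression is $(n+1)y+1/y-2\ge2\sqrt n-2$. For $y>1$ it exceeds $n\ge2\sqrt n-2$. This proves (17).

For general $\alpha$ put $\zeta=n^{1/(1+\alpha)}$. If $y\ge1/\zeta$, the cost is at least $n(yN')^\alpha\ge\zeta N'^\alpha$. Otherwise, by (19), at least $\lceil\zeta\rceil$ evaluations have $N'/2$ digits or more. In both cases the cost is at least $2^{-\alpha}\zeta N'^\alpha$. ∎

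**Remark 1.** The bounds (16) and (17) remain true when $b$ digits cost $b\log^\nu(b+1)$ for a fixed $\nu\ge0$, as is typical with fast arithmetic, and the unit of cost is one evaluation with $N$ digits. Our methods use at most $N+O(1)$ digits in any evaluation. The lower bounds involve only the $n$ most precise evaluations, each of which has at least $\pi_nN-o(N)$ digits. So the logarithmic factors cancel in the limit.

**Remark 2.** For each single $k\le n$, the coefficient $\pi_k=2/(k+1)$ in Theorem 2 cannot be increased. Take $b=\lceil\pi_kN\rceil+c$, find $x^*$ to $b$ digits by Theorem 1, and perform Step 1 with $\varepsilon=2^{-b/2}$. This uses no evaluation with more than $b+O(1)$ digits. Each subsequent step $x-A^{-1}g$, with $g$ evaluated to $N+O(1)$ digits, gains $b/2-O(1)$ digits. Hence $k-1$ such steps suffice.

The additive constants in (16) and (17) and the factor 3 in (18) are not claimed to be best possible. The error terms in $N$ depend on $n$, so the results do not cover the case in which $n$ grows together with $N$.
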